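# Worst-case coverage of equivalent standard errors in generalized single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profile likelihood ratio test of a zero index coefficient can be converted into an "equivalent standard error". We ask whether the resulting confidence intervals are valid when the coefficient is not zero and the link is unknown. For independent standard normal covariates, they are conservative for every link if the variance function is concave, as it is for normal, Poisson and binomial responses. For gamma, negative binomial and inverse Gaussian responses, their limiting coverage can be arbitrarily small. For independent log-concave covariates and any exponential family, we find the worst case up to a constant that does not depend on the dimension. Dependence between covariates, or a single binary covariate, can remove every guarantee.

**Keywords:** Generalized single-index models; profile likelihood; test-based intervals; Hauck–Donner effect; Poincaré inequality

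## 1. Introduction

Generalized single-index models relate a response $Y$ to covariates $X\in\mathbb R^d$ through one linear combination and an unknown link $g$ (Carroll et al. 1997; Yu and Ruppert 2002). The conditional density of $Y$ is

$$\exp\left\{\frac{y\,g(U)-b(g(U))}{\varphi}+c(y;\varphi)\right\},\qquad U=\beta^TX,\quad \|\beta\|=1 .$$

Write $\mu(u)=b'(g(u))$ for the mean curve and $V=b''\circ (b')^{-1}$ for the variance function. The unit deviance is

$$D(m,m_0)=2\int_{m_0}^m\frac{m-t}{V(t)}\,dt .$$

Zhang and Huang (2016) test $\beta_j=0$ by fitting the model with and without $X_j$. If $T_j$ is twice the difference in unscaled profile log-likelihoods, they also report the *equivalent standard error*

$$\mathrm{se}_{eq}(\hat\beta_j)=\sqrt{\hat\varphi}\,|\hat\beta_j|\big/\sqrt{T_j}. \tag{1}$$

It needs no variance estimate, and it reproduces the $p$-value of the profile likelihood ratio test (PLRT). On the evidence of simulations, they recommend it for non-zero coefficients too, with zero as the default null value.

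When $\beta_j\neq0$, however, $T_j$ depends on a distant and misspecified fit, in which the link is re-estimated. This paper asks what (1) then estimates, and for which designs and response families it is safe *whatever the link*.

We show that the ratio of (1) to the true standard error tends to a constant $R_j$. A nominal 95% interval therefore has limiting coverage $2\Phi(1.96R_j)-1$. The number $R_j^2$ is also the limiting ratio of the Wald statistic to the PLRT statistic, so our results say how far the two tests can disagree. Table 1 summarizes the answer for the standard families.

**Table 1.** Infimum of $R_j$ over links, dimensions, index vectors and designs of the stated type. All designs have identity covariance. The value 1 means that the intervals are always valid, and 0 means that coverage can be arbitrarily small.

| Covariates | Normal | Poisson, binomial | Gamma, negative binomial, inverse Gaussian |
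|---|---|---|---|
| Independent Gaussian | 1 | 1 | 0 |
| Independent log-concave | in $[1/186,\ 1/\sqrt{12}]$ | 0 | 0 |
| Uncorrelated log-concave | 0 | 0 | 0 |
| Independent, one binary | 0 | 0 | 0 |

None of these results affects the level of the PLRT itself. Assumptions and proofs are in the Appendix.

## 2. Related methods

### 2.1 Test-based intervals

Formula (1) is an instance of the test-based principle of Miettinen (1976). Halperin (1977) and Greenland (1984) showed that this principle can fail away from the null in parametric problems. Hauck and Donner (1977) and Væth (1985) showed that a Wald statistic can be small when the likelihood ratio is large, which in our notation means that $R_j$ is small. Theory for likelihood ratio tests of index coefficients concerns the null hypothesis and local alternatives (e.g., Liang et al. 2010). We know of no earlier bound on $R_j$ that is uniform over an unknown link.

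### 2.2 Entropy and Poincaré inequalities

In sensitivity analysis, the variance lost by dropping an input is bounded by a mean squared derivative (Sobol' and Kucherenko 2009; Roustant, Barthe and Iooss 2017). Our problem has the same form, with one important difference. Because the link is unknown, the squared derivative is weighted by a conditional variance *given the index*. For non-Gaussian designs this weight can vanish in the tails, and those bounds no longer suffice. The weighted inequalities of Barthe and Cordero-Erausquin (2013) and Cordero-Erausquin and Gozlan (2017) use other weights, obtained for example by conditioning on the remaining coordinates.

We use three known results.

**Result 1** (Chafaï 2004, Corollary 9 of the arXiv version). *Let $V$ be concave, and let $Z$ have a smooth density $e^{-\psi}$ on $\mathbb R$ with $\psi''\ge\sigma^{-2}$. If $G$ is smooth with values in a compact interval of means, then*

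$$E\,D\{G(Z),EG(Z)\}\le\sigma^2E\big[G'(Z)^2/V(G(Z))\big].$$

This contains the Gaussian Poincaré and logarithmic Sobolev inequalities. It extends to Lipschitz $G$ by mollification.

**Result 2** (Bobkov and Chistyakov 2015; Bobkov 1999, Corollary 4.3). *If $Z$ has density $f$ and variance $\sigma^2$, then $\sigma^2\|f\|_\infty^2\ge1/12$. If $f$ is log-concave, then also $\sigma^2\|f\|_\infty^2\le1$, and $\operatorname{Var}G(Z)\le12\sigma^2EG'(Z)^2$ for Lipschitz $G$.*

**Result 3** (Livshyts, Paouris and Pivovarov 2016, Theorem 1.1). *Let $Z\in\mathbb R^d$ have independent coordinates with densities bounded by 1, and let $A$ be a $2\times d$ matrix of rank 2. Then the density of $AZ$ is at most $2\det(AA^T)^{-1/2}$.*

## 3. Model and main results

### 3.1 Model and estimation

Fix $j$ with $0<|\beta_j|<1$. Put $\rho^2=1-\beta_j^2$, and let $X_{-j}$ denote the other covariates. A link is *admissible* if it is Lipschitz and its range lies in a compact subset of the open interval $\mathcal N$ of natural parameters.

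Estimation follows Zhang and Huang (2016). For each index vector $\gamma$, a link is fitted from a spline space $\mathcal S_K$ by maximizing the unscaled log-likelihood minus $\tfrac12n\lambda_n\int g''^2$. The log-likelihood at this fit is $pl(\gamma)$, and

$$T_j=2\Big\{\sup_\gamma pl(\gamma)-\sup_{\gamma_j=0}pl(\gamma)\Big\}.$$

Let $a(u)=\mu'(u)^2/V(\mu(u))$ and $\mathcal W=\{w:w^T\beta=0,\ w_j=\beta_j\}$. Define

$$\Delta_j=\inf_{\gamma_j=0}E\,D\big\{\mu(U),E[\mu(U)\mid\gamma^TX]\big\},\qquad \Lambda_j=\min_{w\in\mathcal W}E\big[a(U)\operatorname{Var}(w^TX\mid U)\big],$$

and

$$R_j=(\Lambda_j/\Delta_j)^{1/2}.$$

Thus $\Delta_j$ is the deviance lost by dropping $X_j$, and $\varphi\beta_j^2/\Lambda_j$ is the efficient asymptotic variance of $\hat\beta_j$. Infima and suprema over $g$ are taken over admissible links with $\Delta_j>0$.

### 3.2 Large sample properties

We first let $n\to\infty$ with fixed knots, as Zhang and Huang do, and then refine the knots. Let $\mathrm{se}(\hat\beta_j)$ be the asymptotic standard error of the fixed-knot estimator.

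**Proposition 1** (Limiting coverage). *Under Assumptions A1–A3, $\mathrm{se}_{eq}(\hat\beta_j)/\mathrm{se}(\hat\beta_j)$ converges in probability to a constant $R_{j,K}$, and $R_{j,K}\to R_j$ as $K\to\infty$. For every $z>0$,*

$$\lim_{K\to\infty}\lim_{n\to\infty}P\big\{|\hat\beta_j-\beta_j|\le z\,\mathrm{se}_{eq}(\hat\beta_j)\big\}=2\Phi(zR_j)-1 .$$

The remaining propositions concern the population quantity $R_j$ and do not use A2 or A3.

### 3.3 Gaussian covariates

**Proposition 2** (Gaussian designs). *Let $X$ be Gaussian with nonsingular covariance $\Sigma$. Put $p=e_j-\beta_j\beta$ and*

$$r_j^2=\frac{e_j^T\Sigma^{-1}e_j}{p^T\Sigma^{-1}p}.$$

*(a) $\inf_gR_j\le r_j$, with equality if and only if $V$ is concave.*

*(b) If the set of means is unbounded above and $V(m)\ge cm^{1+\epsilon}$ for some $c,\epsilon>0$ and all large $m$, then $\inf_gR_j=0$.*

*(c) $\sup_gR_j=\infty$ for every family.*

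When $\Sigma=I$ we have $r_j=1/\rho>1$. For normal, Poisson and binomial responses, (1) is then inconsistent but conservative for every link. In particular, no link produces a Hauck–Donner effect in the limit.

The sufficiency in (a) is an application of Result 1. The converse shows that concavity is exactly the right condition for this bound.

**Remark 1.** For general $\Sigma$, the constant $r_j$ can be smaller than 1. If $\Sigma$ has condition number $\kappa$, then $r_j\ge2\sqrt\kappa/(1+\kappa)$. Indeed $e_j=p+\beta_j\beta$ with $p^T\beta=0$, and Wielandt's inequality bounds the cosine between $p$ and $\beta$ in the $\Sigma^{-1}$ inner product by $(\kappa-1)/(\kappa+1)$. So, unlike the PLRT, the coverage of (1) depends on the units of the covariates.

**Remark 2.** The guarantee is stable. Suppose $V$ is concave and $X$ has a smooth density $e^{-\psi}$ with $\kappa_1I\preceq\nabla^2\psi\preceq\kappa_2I$, where $\kappa_1>0$. Then $\rho^2R_j^2\ge\kappa_1/\kappa_2$.

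To see this, condition on $\sum_{k\ne j}\beta_kX_k$. The negative log-density of $X_j$ then has curvature at least $\kappa_1$ (Brascamp and Lieb 1976), so Result 1 gives $\Delta_j\le\beta_j^2Ea(U)/\kappa_1$. For $w\in\mathcal W$, the Cramér–Rao inequality gives $\operatorname{Var}(w^TX\mid U)\ge\|w\|^2/\kappa_2\ge\beta_j^2/(\rho^2\kappa_2)$.

### 3.4 Independent log-concave covariates

Let $H$ be the variance-stabilizing transformation, so that $H'=V^{-1/2}$. The response family now enters through the single number

$$\Xi=\sup_{m\neq m_0}\frac{D(m,m_0)}{\{H(m)-H(m_0)\}^2}\in[1,\infty].$$

**Proposition 3** (Independent log-concave designs).

*(a) If the covariates are independent with log-concave densities and unit variances, then for every $d$, $\beta$ and admissible link,*

$$\rho^2R_j^2\ \ge\ \frac1{34560\,\Xi}.$$

*(b) If the covariates are independent and uniform with a common variance, and $\beta$ has $q\ge2$ non-zero entries, then*

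$$\inf_g\rho^4R_j^2\ \le\ \frac{q-1}{q+1}\min\left(\frac1\Xi,\frac14\right).$$

*(c) $\Xi=1$ for normal responses, and $\Xi=\infty$ whenever the response is bounded above or below.*

The worst value of $R_j^2$ over this class of designs is therefore $1/\Xi$, up to a universal factor. A positive guarantee exists exactly when $\Xi<\infty$, which excludes counts, proportions and durations. For normal responses, taking $q=2$ and $\beta_j$ small shows that nominal 95% intervals can have coverage as low as 43%.

Part (a) is a weighted Poincaré inequality. Its proof rests on a pointwise lower bound for the covariance of $X$ given the index (Lemma 1), which holds arbitrarily far into the tails.

### 3.5 Binary and dependent covariates

Neither log-concavity nor independence can be dropped from Proposition 3(a).

**Proposition 4** (No guarantee). *In each of the following designs, $\inf_gR_j=0$ for every response family and every $\beta$ with $0<|\beta_j|<1$.*

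*(a) The covariates are independent, $X_j=\pm1$ with equal probability, and the others are standard normal.*

*(b) $d=j=2$ and $X_k=Z_k/\operatorname{sd}(Z_k)$, where $(Z_1,Z_2)$ has density proportional to $\exp\{-z_2^2/(1-|z_1|)\}$ on $|z_1|<1$.*

The design in (b) is log-concave with identity covariance. Hence no bound on the ordinary Poincaré constant of log-concave laws could give Proposition 3(a).

**Remark 3.** The zeros in Table 1 are approached by monotone links. All links used to bound an infimum from above are piecewise $C^1$ and constant outside a bounded interval. They can be approximated uniformly by cubic splines of the kind in A2, with derivatives converging boundedly almost everywhere. Under this convergence $\Delta_j$ is continuous and $\Lambda_j$ is upper semicontinuous. The negative results therefore hold for spline links too.

## 4. Numerical example

The first simulation in Zhang and Huang (2016) has normal responses with $\varphi=0.04$ and $\mu(u)=\sin(\alpha u)$. The covariates are independent $N(2,1)$, and $\beta=(2,1,0,\dots,0)^T/\sqrt5$. Put $C=\cos(12\alpha/\sqrt5)$. The Gaussian characteristic function gives

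$$\Lambda_j=\frac{\alpha^2\beta_j^2}{2\rho^2}\big(1+Ce^{-2\alpha^2}\big),\qquad \Delta_j=\frac{1-Ce^{-2\alpha^2}}2-\frac{e^{-\alpha^2\beta_j^2}\big(1-Ce^{-2\alpha^2\rho^2}\big)}2 .$$

**Table 2.** Standard errors ($\times10^{-2}$) at $n=400$. The last two columns are from Table 2 of Zhang and Huang (2016).

| $\alpha$ | $j$ | $R_j$ | Efficient se | Limit of (1) | Simulated sd | Reported $\mathrm{se}_{eq}$ |
|---|---|---|---|---|---|---|
| $\pi/2$ | 1 | 3.43 | 0.40 | 1.38 | 0.43 | 0.42 |
| $\pi/2$ | 2 | 1.26 | 0.81 | 1.02 | 0.85 | 0.87 |
| $3\pi/4$ | 1 | 4.74 | 0.27 | 1.27 | 0.29 | 0.30 |
| $3\pi/4$ | 2 | 1.44 | 0.54 | 0.77 | 0.58 | 0.57 |

The reported values are close to the efficient standard errors, and not to the limit of (1). For $j=1$, the gap cannot be a finite-sample effect. The null model contains the constants, so $T_1$ is at most the regression sum of squares, which is about $n/2$. This forces (1) to be about $1.26\times10^{-2}$ or more.

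Zhang and Huang allow null values other than zero, and inverting the test near the true value would explain their figures. We have not examined their code.

## 5. Discussion

Inverting the PLRT at zero does not in general give a consistent standard error for a non-zero coefficient. It errs on the safe side for independent standard Gaussian covariates and concave variance functions, and Table 1 shows how little of this guarantee survives elsewhere. For interval estimation, the profile likelihood should instead be evaluated near $\hat\beta_j$ (Murphy and van der Vaart 1999).

Our statements are asymptotic for each fixed link. The least favourable links vary mainly in the tails of the index, so very low coverage may require large samples. The constant in Proposition 3(a) is not optimized, and we do not know whether the worst value of $R_j^2$ for normal responses is exactly $1/12$.

## Appendix

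Proposition 1 uses the following conditions.

- **A1.** The observations are independent and identically distributed, $E\|X\|^2<\infty$, and $U$ has a density. The link is admissible, and $\Delta_j,\Lambda_j>0$. Index vectors have unit length and non-negative first coordinate, and $\beta_1>0$.

- **A2.** The spaces $\mathcal S_1\subset\mathcal S_2\subset\cdots$ are finite-dimensional and consist of cubic splines that are constant outside a bounded interval. They contain $g$ and the constants. Every compactly supported continuous function is a uniform limit of members of their union. Fitting is over compact sets $\mathcal G_K\subset\mathcal S_K$ of admissible splines. These sets increase with $K$, contain $g$, and eventually contain each admissible member of the union. Also $\lambda_n\to0$.

- **A3.** For each $K$, $\hat\varphi\to\varphi$ in probability and $\sqrt n(\hat\beta_j-\beta_j)\to N(0,\varphi\beta_j^2/\Lambda_{j,K})$ in distribution, where
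$$\Lambda_{j,K}=\min_{w\in\mathcal W,\ \xi\in\mathcal S_K}E\big[b''(g(U))\{g'(U)w^TX-\xi(U)\}^2\big].$$

Condition A3 is the usual fixed-knot normal limit (Zhang and Huang 2016, Result 2), with the inverse Fisher information written in variational form.

We use two bounds throughout. Deviance is a Bregman divergence, so a conditional mean minimizes expected deviance among functions of the conditioning variables. With $\bar\mu=E[\mu(U)\mid X_{-j}]$, this gives

$$\Delta_j\ge E\,D\{\mu(U),\bar\mu\}. \tag{2}$$

Taking $w=\beta_j(e_j-\beta_j\beta)/\rho^2\in\mathcal W$ gives

$$\Lambda_j\le\rho^{-4}E\big[a(U)\operatorname{Var}(\beta_jX_j\mid U)\big]. \tag{3}$$

### Proof of Proposition 1

Fix $K$. The log-likelihood of one observation is continuous on a compact parameter set and is dominated by a multiple of $1+|Y|$. The penalty is uniformly $o(n)$. The uniform law of large numbers therefore gives, in probability,

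$$T_j/n\to\Delta_{j,K}=\min_{\gamma_j=0,\ \xi\in\mathcal G_K}E\,D\{\mu(U),b'(\xi(\gamma^TX))\}\ \ge\Delta_j .$$

By A3, the ratio of standard errors tends to $R_{j,K}=(\Lambda_{j,K}/\Delta_{j,K})^{1/2}$. By Slutsky's theorem, the coverage tends to $2\Phi(zR_{j,K})-1$.

Now let $K\to\infty$. For fixed $\gamma$, the function $(b')^{-1}(E[\mu(U)\mid\gamma^TX=\cdot\,])$ takes values in a compact subset of $\mathcal N$. By A2, it is a limit in probability of splines with values in a slightly larger compact set. Dominated convergence gives $\Delta_{j,K}\downarrow\Delta_j$.

For fixed $w$, the best square-integrable $\xi$ in A3 is $g'(U)E[w^TX\mid U]$, and it yields the value $E[a(U)\operatorname{Var}(w^TX\mid U)]$. The splines are dense in $L^2$ of the law of $U$, so $\Lambda_{j,K}\downarrow\Lambda_j$. ∎

### Proof of Proposition 2

Write $U=\bar U+\sigma N$. Here $\bar U=E[U\mid X_{-j}]$ is affine in $X_{-j}$, the variable $N$ is standard normal and independent of $X_{-j}$, and $\sigma^2=\beta_j^2/(e_j^T\Sigma^{-1}e_j)$. Since $\bar\mu$ is a function of $\bar U$, equality holds in (2).

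Next, $\operatorname{Var}(w^TX\mid U)=\min_c(w-c\beta)^T\Sigma(w-c\beta)$. As $w$ ranges over $\mathcal W$ and $c$ over $\mathbb R$, the vector $w-c\beta$ ranges over $\{v:p^Tv=\beta_j\}$. Hence, with $J=Ea(U)$,

$$\Lambda_j=\frac{J\beta_j^2}{p^T\Sigma^{-1}p},\qquad R_j^2=r_j^2\,\frac{\sigma^2J}{\Delta_j}. \tag{4}$$

**(a)** If $V$ is concave, apply Result 1 conditionally on $X_{-j}$. This gives $\Delta_j\le\sigma^2J$, so $R_j\ge r_j$.

For a general $V$, fix $\eta_0\in\mathcal N$. Take a smooth admissible $\chi$ that is constant outside a bounded interval and satisfies $\chi(t)=\eta_0+t$ for $|t|\le2t_0$. Let $g(u)=\chi(\varepsilon(u-EU))$. Given $X_{-j}$, the natural parameter is $\chi(t+\tau N)$, where $t=\varepsilon(\bar U-EU)$ and $\tau=\varepsilon\sigma$. The event $|t|>t_0$ has probability $o(\varepsilon^6)$ and can be ignored.

Let $\Psi$ be the convex conjugate of $b$. Write $b_k$ for the $k$th derivative of $b$ at $\eta=\eta_0+t$. We use $\Psi(b'(\eta))=\eta b'(\eta)-b(\eta)$ and the Taylor expansion

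$$EG(t+\tau N)=G(t)+\tfrac12\tau^2G''(t)+\tfrac18\tau^4G''''(t)+O(\tau^6).$$

Uniformly in $|t|\le t_0$, and up to $O(\tau^6)$,

$$\begin{aligned}
E[\Psi(\mu)\mid X_{-j}]&=\Psi(b_1)+\tfrac12\tau^2(b_2+\eta b_3)+\tfrac18\tau^4(3b_4+\eta b_5),\\
\Psi(\bar\mu)&=\Psi(b_1)+\eta\big(\tfrac12\tau^2b_3+\tfrac18\tau^4b_5\big)+\tfrac18\tau^4b_3^2/b_2,\\
\sigma^2E[a(U)\mid X_{-j}]&=\tau^2b_2+\tfrac12\tau^4b_4 .
\end{aligned}$$

Now $\Delta_j=2E\{\Psi(\mu)-\Psi(\bar\mu)\}$ and $b_4-b_3^2/b_2=V(b_1)^2V''(b_1)$. With $m_0=b'(\eta_0)$, we obtain

$$\Delta_j-\sigma^2J=\tfrac14\tau^4V(m_0)^2V''(m_0)+o(\tau^4),\qquad \sigma^2J\sim\tau^2V(m_0).$$

Thus $R_j\to r_j$ as $\varepsilon\to0$. If $V$ is not concave, choose $m_0$ with $V''(m_0)>0$. Then $R_j<r_j$ for small $\varepsilon$.

**(b)** An affine change of the index leaves $\sigma^2J/\Delta_j$ unchanged. We may thus take $U=\omega N_1+\sigma N$, with $N_1,N$ independent standard normals, $\omega^2+\sigma^2=1$ and $\bar\mu=E[\mu(U)\mid N_1]$. Assume $\epsilon\le1$, and choose $m_0\ge1$ such that $V(m)\ge cm^{1+\epsilon}$ for $m\ge m_0$.

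For large $x$, put $M=2m_0/\bar\Phi(\sigma x+1/\sigma)$, where $\bar\Phi=1-\Phi$. Then $\log M=\sigma^2x^2/2+O(x)$. Let $\mu$ equal $m_0$ below $x$ and $M$ above $x+1$, and let it be log-linear in between. Then

$$J\le c^{-1}M^{1-\epsilon}(\log M)^2e^{-x^2/2}=\exp\{-\omega^2x^2/2-\epsilon\sigma^2x^2/2+O(x)\}.$$

Consider the event $\{\omega x\le N_1\le\omega x+1,\ N\le0\}$. On it, $P(U\ge x+1\mid N_1)\ge\bar\Phi(\sigma x+1/\sigma)$, so $\bar\mu\ge2m_0$. Also $U\le\omega^2x+\omega\le x$, so $\mu(U)=m_0$. The deviance on this event is at least $D(m_0,2m_0)>0$. Therefore

$$\Delta_j\ge\exp\{-\omega^2x^2/2-O(x)\},$$

and $R_j\to0$ by (4).

**(c)** Take $g(u)=\eta_0+\varepsilon\sin(\alpha u)$ with $\varepsilon$ small and fixed. As $\alpha\to\infty$, $\Delta_j$ stays bounded and $J\to\infty$. ∎

### Proof of Proposition 3

Let $f$ and $F$ be the density and distribution function of $U$. On the interior of the support, put $h=f/\min(F,1-F)$. Elsewhere put $h=0$.

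**Lemma 1.** *Let $X_1,\dots,X_d$ be independent with log-concave densities bounded by $B$. For non-zero $w$ with $w^T\beta=0$, and almost every $u$ in the support of $U$,*

$$\operatorname{Var}(w^TX\mid U=u)\ge\frac1{576}\min_c\sum_k\frac{(w_k-c\beta_k)^2}{\{B+h(u)|\beta_k|\}^2}.$$

*Proof.* We may assume compact support. Indeed, condition on $X\in[-L,L]^d$ and let $L\to\infty$. The density bound, $h(u)$ and the conditional moments then converge for almost every $u$. We use upper semicontinuous versions of all log-concave densities.

*Step 1: tilting.* Fix an interior point $u$. Since $f$ is log-concave, there is $\theta$ such that $f(v)\le f(u)e^{-\theta(v-u)}$ for all $v$. Integrating over $v>u$ if $\theta>0$, or over $v<u$ if $\theta<0$, shows that $|\theta|\le h(u)$.

Reweight the law of $X$ by $e^{\theta U}$. The conditional law given $U$ is unchanged, and $u$ becomes a mode of $U$. The coordinates remain independent and log-concave, with densities $\tilde f_k(x)\propto e^{\theta\beta_kx}f_k(x)$.

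*Step 2: the tilted densities.* We claim that

$$B_k:=\|\tilde f_k\|_\infty\le B+|\theta\beta_k|. \tag{5}$$

By symmetry, assume $t=\theta\beta_k\ge0$. Put $M=\int e^{tx}f_k(x)\,dx$. Let $\nu$ be the positive part of the measure $df_k$, which has mass $\|f_k\|_\infty$, and let $F_k$ be the distribution function of $X_k$.

Log-concavity makes $f_k/F_k$ non-increasing. Hence $f_k(x)\ge\|f_k\|_\infty F_k(x)$ to the left of the mode. It follows that $\nu/\|f_k\|_\infty$ is stochastically smaller than $X_k$, and so $\int e^{tx}\,d\nu\le BM$. Integrating

$$d\tilde f_k=t\tilde f_k\,dx+M^{-1}e^{tx}\,df_k\ \le\ t\tilde f_k\,dx+M^{-1}e^{tx}\,d\nu$$

proves (5).

*Step 3: the conditional density.* Let $A$ have rows $(\beta_k/B_k)_k$ and $(w_k/B_k)_k$, and put $\Gamma=AA^T$. Under the tilted law, each $B_kX_k$ has density at most 1. By Result 3, the joint density of $(U,w^TX)$ is at most $2(\det\Gamma)^{-1/2}$.

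By Result 2, the tilted variance of $U$ is at most $\Gamma_{11}$. Its density at the mode $u$ is therefore at least $(12\Gamma_{11})^{-1/2}$. So the conditional density of $w^TX$ given $U=u$ is at most $(48\Gamma_{11}/\det\Gamma)^{1/2}$. Result 2 now gives

$$\operatorname{Var}(w^TX\mid U=u)\ge\frac{\det\Gamma}{576\,\Gamma_{11}}=\frac1{576}\min_c\sum_k\frac{(w_k-c\beta_k)^2}{B_k^2}.$$

Applying (5) and $|\theta|\le h(u)$ completes the proof. ∎

**(a)** Assume $\Xi<\infty$. Put

$$\ell(u)=\frac{|\beta_j|}{1+|\beta_j|h(u)},\qquad Q=E[a(U)\ell(U)^2].$$

We bound $\Lambda_j$ below and $\Delta_j$ above by multiples of $Q$.

By Result 2, Lemma 1 applies with $B=1$. Take $w\in\mathcal W$ and write $y=1-c$. The $j$th term of the sum in Lemma 1 is $y^2\ell^2$. Every other term is at least $\ell^2(w_k-c\beta_k)^2$, because $\ell\le1/(1+h)$.

We have $\sum_{k\ne j}(w_k-c\beta_k)\beta_k=y\rho^2-1$. Two applications of the Cauchy–Schwarz inequality give

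$$y^2+\sum_{k\ne j}(w_k-c\beta_k)^2\ \ge\ y^2+\frac{(1-y\rho^2)^2}{\rho^2}\ \ge\ \frac1{\rho^4+\rho^2}\ \ge\ \frac1{2\rho^2}.$$

Hence

$$\Lambda_j\ge Q/(1152\rho^2). \tag{6}$$

For the upper bound, let $G=H\circ\mu$, so that $G'^2=a$. Let $W=\sum_{k\ne j}\beta_kX_k$. Predicting $\mu(U)$ by $H^{-1}(E[G(U)\mid W])$ shows that

$$\Delta_j\le\Xi\,E\operatorname{Var}\{G(U)\mid W\}.$$

Split $G=G_1+G_2$, where $G_1'=G'\ell/|\beta_j|$ and $G_2'=G'h\ell$, and $G_2$ vanishes at the median $u_0$ of $U$. Both parts are Lipschitz. Since $X_j$ is independent of $W$, Result 2 gives

$$E\operatorname{Var}\{G_1(U)\mid W\}\le12\beta_j^2EG_1'(U)^2=12Q .$$

For $G_2$ we use Hardy's argument. Integration by parts and the Cauchy–Schwarz inequality give

$$\int_{u_0}^\infty G_2^2f=2\int_{u_0}^\infty G_2G_2'(1-F)\le2\Big(\int_{u_0}^\infty G_2^2f\Big)^{1/2}\Big(\int_{u_0}^\infty a\ell^2f\Big)^{1/2}.$$

The same holds to the left of $u_0$, so $EG_2(U)^2\le4Q$. By the triangle inequality,

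$$\Delta_j\le(\sqrt{12}+2)^2\,\Xi Q\le30\,\Xi Q .$$

Combining this with (6) proves (a).

**(b)** Let $S$ be the distance from $U$ to its largest possible value. Then $S$ is a sum of $q$ independent uniform variables $S_k$ with lower endpoint 0, where $S_k$ equals $-\beta_kX_k$ plus a constant.

For small $s$, the density of $S$ is $C_0s^{q-1}$ for a constant $C_0>0$. Given $S=s$, the ratio $S_j/s$ is $\mathrm{Beta}(1,q-1)$. Thus

$$\operatorname{Var}(\beta_jX_j\mid S=s)=v_qs^2,\qquad v_q=\frac{q-1}{q^2(q+1)}.$$

Take $\mu(U)=m(S/\varepsilon)$, where $m(\cdot)$ is a Lipschitz mean curve equal to $m_0$ on $[L,\infty)$. We have $P(S<L\varepsilon\mid X_{-j})\le P(S_j<L\varepsilon)=O(\varepsilon)$. So $\bar\mu=m_0+O(\varepsilon)$ uniformly. Substituting $s=\varepsilon y$ in (2) and (3) gives

$$\limsup_{\varepsilon\to0}\rho^4R_j^2\le v_q\,\frac{\int_0^\infty\{(H\circ m)'(y)\}^2y^{q+1}\,dy}{\int_0^\infty D\{m(y),m_0\}\,y^{q-1}\,dy}. \tag{7}$$

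We use two choices of $m(\cdot)$.

First, fix $m_1\neq m_0$ and set $H(m(y))=H(m_0)+\{H(m_1)-H(m_0)\}\zeta(y)$. Here $\zeta=1$ on $[0,1]$, $\zeta(y)=(y^{-q}-L^{-q})/(1-L^{-q})$ on $[1,L]$, and $\zeta=0$ beyond $L$. The numerator in (7) equals $q\{H(m_1)-H(m_0)\}^2/(1-L^{-q})$. The denominator is at least $D(m_1,m_0)/q$. Letting $L\to\infty$ and optimizing over $m_0,m_1$ gives the bound $q^2v_q/\Xi$.

Second, set $H(m(y))=H(m_0)+\delta y^{-q/2}\zeta(\log y)$, with $\zeta$ now smooth and compactly supported. As $\delta\to0$, the fraction in (7) tends to $q^2/4+\int\zeta'^2\big/\int\zeta^2$. Dilating $\zeta$ makes the last term arbitrarily small, which gives the bound $q^2v_q/4$.

**(c)** The normal case is immediate. Suppose that $Y$ is bounded below; the other case is symmetric. Then $\mathcal N$ is unbounded to the left and $b'(-\infty)$ is finite, so $b''$ is integrable at $-\infty$.

Fix $m=b'(\eta_1)$, and let $m_0=b'(\eta)$ with $\eta\to-\infty$. The deviance $D(m,m_0)=2\int_\eta^{\eta_1}\{m-b'(t)\}\,dt$ grows linearly in $|\eta|$. On the other hand, for each large $L$, the Cauchy–Schwarz inequality gives

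$$H(m)-H(m_0)=\int_\eta^{\eta_1}\sqrt{b''}\ \le\ \int_{-L}^{\eta_1}\sqrt{b''}+\Big(|\eta|\int_{-\infty}^{-L}b''\Big)^{1/2}.$$

So $H(m)-H(m_0)=o(|\eta|^{1/2})$, and $\Xi=\infty$. ∎

### Proof of Proposition 4

Fix means $m_0<m_1$. Let $\mu$ equal $m_0$ below $x$ and $m_1$ above $x+\delta$, and let it be linear in between. Wherever $P(U>x\mid X_{-j})\le1/2$, we have $\bar\mu\le(m_0+m_1)/2$. By (2) and (3), there are positive constants $c,C$, free of $x$ and $\delta$, such that

$$\Delta_j\ge c\,P\big\{U\ge x+\delta,\ P(U>x\mid X_{-j})\le\tfrac12\big\},\qquad \Lambda_j\le C\delta^{-2}E\big[\operatorname{Var}(X_j\mid U)1_{U>x}\big]. \tag{8}$$

**(a)** By symmetry, assume $\beta_j>0$. Write $U=\rho N+\beta_jX_j$ with $N$ standard normal, and take $\delta=\beta_j$. The event in the first bound of (8) contains $\{X_j=1,\ x\le\rho N\le x+\beta_j\}$. Also $\operatorname{Var}(X_j\mid U)\le4P(X_j=-1\mid U)$. Hence $R_j^2$ is at most a constant times

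$$\frac{\bar\Phi((x+\beta_j)/\rho)}{\bar\Phi(x/\rho)-\bar\Phi((x+\beta_j)/\rho)},$$

which tends to 0 as $x\to\infty$.

**(b)** The function $z^2/y$ is jointly convex and decreasing in $y>0$, and $1-|z_1|$ is concave. So the density is log-concave. By symmetry, the coordinates are uncorrelated.

Write $U=c_1Z_1+c_2Z_2$ with $c_1c_2\ne0$. Given $U=u$, the density of $Z_1$ at $\pm r$, for $0\le r<1$, is proportional to $e^{-\psi_\pm(r)}$, where

$$\psi_\pm(r)=\frac{(u\mp c_1r)^2}{c_2^2(1-r)}.$$

For large $u$,

$$\psi_\pm'(r)\ge\frac{(u-|c_1|)(u-2|c_1|)}{c_2^2}\ge\frac{u^2}{2c_2^2}.$$

Thus, given $U=u$, $|Z_1|$ is stochastically smaller than an exponential variable with this rate. Given $U$, the variable $X_2$ is an affine function of $Z_1$ with fixed slope. So $\operatorname{Var}(X_2\mid U=u)=O(u^{-4})$.

Take $\delta=1/x$. For $x>|c_1|$, the conditional symmetry of $Z_2$ gives $P(U>x\mid Z_1)\le1/2$. By (8),

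$$R_2^2=O\left(x^{-2}\,\frac{P(U>x)}{P(U>x+1/x)}\right).$$

The function $L(x)=-\log P(U>x)$ is non-negative, and it is convex because $U$ is log-concave. It is $O(x^2)$, because given $Z_1$ with $|Z_1|\le1/2$, the variable $Z_2$ is normal with variance at least $1/4$. For $x\ge1$, convexity gives

$$L(x+1/x)-L(x)\le x^{-2}L(2x)=O(1).$$

Therefore $R_2^2=O(x^{-2})\to0$. ∎
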